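# Multi-Particle DAIS Minimizes the Symmetrized KL Divergence Under Perfect Transitions and a Penalized Wasserstein Action Under Leapfrog Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) learns its initial distribution by maximizing a lower bound built from $N$ particles and $K$ transitions. For one particle, perfect transitions and an equally spaced schedule, Zenn & Bamler (2024) show that the gap of this bound is asymptotically proportional to the symmetrized Kullback-Leibler divergence $J$ between initial and target distribution. We prove that the gap is asymptotic to $J/(2NK)$ for every $N$, without moment assumptions. We characterize when this holds uniformly in $N$, give a dimension-free error bound, correct the published remainder, and show that the learned distributions accumulate at minimizers of $J$. We then drop all three restrictions and find the exact leading term for the uncorrected leapfrog transitions that DAIS uses, for smooth targets that may be multimodal. There, $J$ is replaced by the Wasserstein action of the annealing path plus a penalty on third derivatives.

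## 1 Introduction

Annealed importance sampling (AIS; Neal, 2001) estimates $Z=\int f(z)\,dz$ by moving particles from a tractable density $q_0$ towards the target $p=f/Z$. Its differentiable variant (Geffner & Domke, 2021; Zhang et al., 2021) omits the Metropolis-Hastings step, so that $q_0$ can be trained by gradient ascent on a lower bound for $\log Z$. We ask which functional of $q_0$ this training minimizes.

Zenn & Bamler (2024, Theorem 4.1) answer that it is the symmetrized Kullback-Leibler (KL) divergence. Their theorem concerns a single particle, transitions that return independent exact samples, and equally spaced temperatures. Their experiments use several particles, leapfrog transitions and learned schedules. For $N>1$ they obtain only an upper bound, which does not identify the objective.

We give two answers. Theorem 4.1 settles the idealized model for every number of particles, and Corollary 4.2 turns it into a statement about the learned distribution. Theorem 4.3 treats the leapfrog algorithm with many particles, any smooth schedule and any momentum damping. The two objectives differ, and the variances they select can differ by an arbitrarily large factor.

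## 2 Related Work

**Perfect Transitions.** Grosse et al. (2013) express the single-particle gap asymptotically as an integral of Fisher information. Brekelmans et al. (2022) show that the gaps of the single-particle upper and lower bounds add up to $J/K$. The telescoping behind their identity is also our starting point. We use it as a size-bias coupling in the sense of Goldstein & Rinott (1996).

**Many Particles.** Maddison et al. (2017) and Domke & Sheldon (2018) relate the gap to the variance of the weights as $N\to\infty$. Combined with variance formulas for AIS (Neal, 2001; Chehab et al., 2023; Syed et al., 2024), this suggests $J/(2NK)$ when first $N\to\infty$ and then $K\to\infty$. It covers neither fixed $N$ nor joint limits.

**Imperfect Transitions.** Patel et al. (2026) prove a central limit theorem and an $O(1/K)$ bias bound for one particle. Their kernels are invariant and uniformly geometrically ergodic along the path. Leapfrog transitions are not invariant, and their mixing time diverges as the step size shrinks. Guo et al. (2025) bound the complexity of Langevin AIS from above in terms of a Wasserstein action. The same action describes the dissipation of slowly driven diffusions (Sivak & Crooks, 2012; Zhong & DeWeese, 2024).

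**Uncorrected Transitions.** The result closest to Theorem 4.3 is Theorem 1 of Zhang et al. (2021). It bounds the gap by $O(K^{-1/2})$ for Gaussian targets, one particle and full momentum refreshment. The authors expect a similar result for partial refreshment. Integrator error has been studied as a source of dissipation by Sivak et al. (2013) and Katsoulakis et al. (2014), and third derivatives appear in the scaling theory of Roberts & Rosenthal (1998). We know of no earlier exact asymptotics for the DAIS gap on non-Gaussian targets.

## 3 Annealed Bounds on the Normalization Constant

Let $q_0$ and $p$ be densities on $\mathbb R^d$ that are positive on the same set. (If $q_0$ has mass where $p$ vanishes, both $J$ and the gap under perfect transitions are infinite.) Put

$$\ell=\log\frac p{q_0},\qquad \psi(\beta)=\log\int q_0e^{\beta\ell},\qquad \pi_\beta=q_0e^{\beta\ell-\psi(\beta)}.$$

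The function $\psi$ is continuous on $[0,1]$ and vanishes at both ends. Its derivatives are $\psi'(\beta)=\mathbb E_{\pi_\beta}\ell$ and $\psi''(\beta)=\operatorname{Var}_{\pi_\beta}\ell$. The symmetrized KL divergence is

$$J=J(q_0)=D_{\rm KL}(p\|q_0)+D_{\rm KL}(q_0\|p)=\int(p-q_0)\,\ell\in[0,\infty].$$

Each particle produces a weight $ZW$ with $\mathbb EW=1$. For independent copies $W_1,\dots,W_N$ with average $\bar W$, the gap between $\log Z$ and the lower bound is

$$\Delta^{N,K}=-\mathbb E\log\bar W.$$

### 3.1 Perfect Transitions

Here the $z_k\sim\pi_{k/K}$ are independent and

$$\log W=\frac1K\sum_{k=0}^{K-1}\ell(z_k).\tag{1}$$

Zenn & Bamler (2024) state that $\Delta^{1,K}=J/(2K)+O(K^{-3})$, and they note that $\Delta^{N,K}\le\Delta^{1,K}$.

### 3.2 Leapfrog Transitions

We use Algorithm 1 of Zhang et al. (2021). A linear change of variables makes the mass matrix the identity. Let $U_0=-\log q_0$, $U_1=-\log p$ and $U_\beta=(1-\beta)U_0+\beta U_1$. Fix a step size $\eta>0$ and a damping $\gamma\in[0,1)$. Draw $z_0\sim q_0$ and standard normal $v_0,\xi_1,\xi_2,\dots$, all independent, and iterate

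$$\begin{aligned}y_k&=z_{k-1}+\tfrac\eta2v_{k-1},&\hat v_k&=v_{k-1}-\eta\nabla U_{\beta_k}(y_k),\\ z_k&=y_k+\tfrac\eta2\hat v_k,&v_k&=\gamma\hat v_k+\sqrt{1-\gamma^2}\,\xi_k.\end{aligned}\tag{2}$$

The weight is given by

$$\log W=U_0(z_0)-U_1(z_K)+\frac12\sum_{k=1}^K\big(|v_{k-1}|^2-|\hat v_k|^2\big).\tag{3}$$

It is the likelihood ratio of the backward chain, which starts at $p$ and undoes the steps in reverse order, to the forward chain (Zhang et al., 2021, Section 3).

## 4 Analyzing the Objective of DAIS

### 4.1 Perfect Transitions Give the Symmetrized KL Divergence for Every $N$

**Theorem 4.1.** *Consider the weights (1).*

**(a)** *For every $N\ge1$, whether $J$ is finite or not,*

$$\lim_{K\to\infty}2NK\,\Delta^{N,K}=J.$$

**(b)** *Let $J<\infty$. The convergence is uniform in $N$ if and only if $\psi(1+s)<\infty$ for some $s>0$.*

**(c)** *Suppose $\psi$ is finite and $\psi''\le V$ within distance $2/K$ of $0$ and of $1$. If $J^2+V\le K^2$, then, with an absolute constant $C$,*

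$$\sup_{N\ge1}\big|2NK\,\Delta^{N,K}-J\big|\le C\,\frac{J^2+V}{K}.$$

**(d)** *If $\psi$ is finite on a neighborhood of $[0,1]$, then, uniformly in $N$,*

$$2NK\,\Delta^{N,K}=J+\frac1K\left[\frac{N-1}{2N}J^2+\frac{3N-4}{6N}\big(\operatorname{Var}_p\ell-\operatorname{Var}_{q_0}\ell\big)\right]+O(K^{-3/2}).$$

*Proof.* See Appendix B. ∎

**Finite $K$.** Part (c) involves only the two ends of the path, so it is unaffected by sharp phase transitions in between. For $d$-fold products, $J$ and $V$ are linear in $d$, and the relative error is $O(d/K)$ for all $N$.

**The Remainder.** For $N=1$, part (d) gives the gap a term $(\operatorname{Var}_{q_0}\ell-\operatorname{Var}_p\ell)/(12K^2)$. The remainder $O(K^{-3})$ quoted in Section 3.1 therefore fails unless these variances agree. Its derivation treats a Riemann sum with arbitrary nodes as second-order accurate. The leading term is unaffected.

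Pointwise convergence of objectives does not by itself control their minimizers. The next result does, with no compactness assumption on the variational family.

**Corollary 4.2.** *Let $\mathcal Q$ be a family of initial densities with $J^*=\inf_{\mathcal Q}J<\infty$. Assume that the sequence $N_K$ is bounded, or that every member of $\mathcal Q$ satisfies the condition in (b). Let $q^{(K)}\in\mathcal Q$ minimize $\Delta^{N_K,K}$ up to $o(1/(N_KK))$. Then $(q^{(K)})$ is tight, and every weak limit point has a density $q$ with $J(q)\le J^*$.*

*Proof.* See Appendix B. ∎

For factorized Gaussians, such a limit belongs to the family and hence minimizes $J$ in it.

### 4.2 Leapfrog Transitions Give a Penalized Wasserstein Action

We assume that $U_0$ and $U_1$ are smooth, that each of their derivatives of order at least two is bounded, and that

$$z\cdot\nabla U_i(z)\ge c_1|z|^2-c_2\qquad(i=0,1)\tag{4}$$

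for some $c_1,c_2>0$. This covers Gaussians, Gaussian mixtures with a common covariance, and logistic regression with a Gaussian prior. These are the three kinds of target in the experiments of Zenn & Bamler (2024). The schedule is $\beta_k=\varphi(k/K)$, where $\varphi:[0,1]\to[0,1]$ is $C^2$ with $\varphi(0)=0$ and $\varphi(1)=1$.

Let $L_\beta=\operatorname{tr}\nabla^2-\nabla U_\beta\cdot\nabla$, and let $u_\beta$ be the solution of $-L_\beta u_\beta=\ell-\psi'(\beta)$ constructed in Appendix C. Define

$$\mathcal A=\int_0^1\varphi'(t)^2\,\mathbb E_{\pi_{\varphi(t)}}|\nabla u_{\varphi(t)}|^2\,dt,\qquad \mathcal B=\int_0^1\mathbb E_{\pi_{\varphi(t)}}|\nabla^3U_{\varphi(t)}|^2\,dt,$$

where $|\nabla^3U|^2=\sum_{ijk}(\partial_{ijk}U)^2$. Since $\partial_\beta\pi_\beta+\nabla\cdot(\pi_\beta\nabla u_\beta)=0$, the quantity $\mathcal A$ is the action of the annealing path in the 2-Wasserstein metric (Benamou & Brenier, 2000).

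**Theorem 4.3.** *Consider (2) and (3) under these assumptions, and put $\varepsilon^2=1/(K\eta^2)+K\eta^6$. For every $\kappa>0$ there are $C,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $1\le N\le\varepsilon^{-\kappa}$,*

$$\left|\,N\Delta^{N,K}-\frac{2(1-\gamma)}{1+\gamma}\,\frac{\mathcal A}{K\eta^2}-\frac{1+\gamma^3}{192(1-\gamma^3)}\,\mathcal B\,K\eta^6\right|\le C\varepsilon^3.$$

*The constants depend only on $\kappa,\gamma,\varphi,d,c_1,c_2$ and the derivative bounds.*

*Proof.* See Appendix C. ∎

**Step Size.** The theorem covers the whole range $K^{-1/2}\ll\eta\ll K^{-1/6}$. If $\mathcal A,\mathcal B>0$, the best step size in this range has order $K^{-1/4}$, and it gives

$$\Delta^{N,K}\sim\frac{4}{3N\sqrt K}\left(\frac{(1-\gamma)^3(1+\gamma^3)}{8(1+\gamma)^3(1-\gamma^3)}\,\mathcal A^3\mathcal B\right)^{1/4}.$$

For Gaussian $q_0$, both quantities are positive for every non-Gaussian target. The rate of Zhang et al. (2021) thus extends to these targets and to partial refreshment, and it is exact in this range.

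**The Learned Distribution.** The error is uniform over compact families of nondegenerate Gaussians $q_0$. For $\eta=cK^{-1/4}$, a minimizer of the gap over such a family therefore minimizes a fixed positive combination of $\mathcal A$ and $\mathcal B$, up to $O(K^{-1/4})$.

**Limitations.** The constants in Theorem 4.3 are not dimension-free, and they can be large for well-separated modes or for $\gamma$ near one. The theorem allows only polynomially many particles, and one step size common to all transitions. It need not describe very short chains.

## 5 Examples

Both examples are exact calculations.

### 5.1 The Second-Order Term

Take $q_0=\mathcal N(0,1)$ and $p=\mathcal N(0,\frac12)$. Then $J=\frac14$, $\operatorname{Var}_{q_0}\ell=\frac12$ and $\operatorname{Var}_p\ell=\frac18$. Directly from (1),

$$\Delta^{1,K}=\frac12\Big(\sum_{k=0}^{K-1}\frac1{K+k}-\log2\Big)=\frac1{8K}+\frac1{32K^2}+O(K^{-4}).$$

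This agrees with Theorem 4.1(d) and rules out a remainder $O(K^{-3})$ after the first term.

### 5.2 The Two Objectives Select Different Variances

Fit $q_0=\mathcal N(0,sI)$ to $p=\mathcal N(0,\operatorname{diag}(\lambda,1/\lambda))$ with a linear schedule, and let $T=\lambda+1/\lambda>2$. Then $J=\frac T2(s+1/s)-2$ is minimal at $s=1$.

For leapfrog transitions, $\mathcal B=0$. In a coordinate with target precision $\lambda$, put $\lambda_\beta=(1-\beta)/s+\beta\lambda$. Then $u_\beta(z)=-(\lambda-1/s)z^2/(4\lambda_\beta)$. Integrating over $\beta$ and adding both coordinates gives

$$8\mathcal A=Ts^2-2s-T+\frac{T^2-2}{s}.$$

This is strictly convex in $s$, with derivative $T(2-T)<0$ at $s=1$. Its minimizer exceeds one and is asymptotic to $(T/2)^{1/3}$ as $T\to\infty$. With $\eta=cK^{-1/4}$ and $K\to\infty$, leapfrog DAIS here selects a wider distribution than the symmetrized KL divergence does, by an unbounded factor.

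## 6 Conclusion

Under perfect transitions, additional particles divide the leading term of the gap by $N$ and leave the objective equal to the symmetrized KL divergence. The choice of transitions does change the objective. Long leapfrog chains minimize a transport cost together with a cost for integrator error.

## References

- Ambrosio, Fusco & Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford.
- Benamou & Brenier (2000). A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. *Numer. Math.*
- Brekelmans, Huang, Ghassemi, Ver Steeg, Grosse & Makhzani (2022). Improving mutual information estimation with annealed and energy-based bounds. *ICLR*.
- Chehab, Hyvärinen & Risteski (2023). Provable benefits of annealing for estimating normalizing constants. arXiv:2310.03902.
- Domke & Sheldon (2018). Importance weighting and variational inference. *NeurIPS*.
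- Geffner & Domke (2021). MCMC variational inference via uncorrected Hamiltonian annealing. *NeurIPS*.
- Goldstein & Rinott (1996). Multivariate normal approximations by Stein's method and size bias couplings. *J. Appl. Probab.*
- Grosse, Maddison & Salakhutdinov (2013). Annealing between distributions by averaging moments. *NeurIPS*.
- Guo, Tao & Chen (2025). Complexity analysis of normalizing constant estimation. arXiv:2502.04575.
- Hairer & Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63.
- Katsoulakis, Pantazis & Rey-Bellet (2014). Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. *ESAIM: M2AN*.
- Maddison et al. (2017). Filtering variational objectives. *NeurIPS*.
- Mattingly, Stuart & Tretyakov (2010). Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*
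- Neal (2001). Annealed importance sampling. *Stat. Comput.*
- Patel, Campbell & Bouchard-Côté (2026). Densely annealed importance sampling. arXiv:2612.40430.
- Roberts & Rosenthal (1998). Optimal scaling of discrete approximations to Langevin diffusions. *JRSS B*.
- Sivak, Chodera & Crooks (2013). Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Phys. Rev. X*.
- Sivak & Crooks (2012). Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.*
- Syed, Bouchard-Côté, Chern & Doucet (2024). Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.
- Zenn & Bamler (2024). Differentiable annealed importance sampling minimizes the symmetrized Kullback-Leibler divergence between initial and target distribution. *ICML*; arXiv:2405.14840.
- Zhang, Hsu, Li, Finn & Grosse (2021). Differentiable annealed importance sampling and the perils of gradient noise. *NeurIPS*.
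- Zhong & DeWeese (2024). Beyond linear response: equivalence between thermodynamic geometry and optimal transport. *Phys. Rev. Lett.*

## Appendix A: The Gap for General Weights

Define

$$g(x)=1-\frac{\log x}{x-1}=1-\int_0^\infty\frac{dt}{(1+t)(x+t)},\qquad g'(x)=\int_0^\infty\frac{dt}{(1+t)(x+t)^2}.$$

Then $g\le1$, $g(1)=0$ and $g'(1)=\frac12$. The derivative $g'$ is positive, decreasing and convex. It satisfies $g'(x)\le1/x$ for all $x>0$, and $g'(x)\ge1/(2x^2)$ for $x\ge1$.

Let $W>0$ have mean one, and write $\Delta=-\mathbb E\log\bar W$. Since $(x-1)g(x)=x-1-\log x$, exchangeability gives

$$\Delta=\mathbb E[W_1g(\bar W)]-\mathbb E[g(\bar W)].\tag{5}$$

The first term is finite, because $xg(x)$ is bounded below and at most $x$. So (5) also holds when $\Delta=\infty$.

**Lemma A.1.** *Let $X=\log W$.*

*(i) For every $N$, $\;2N\Delta\ge\mathbb E\big[(W-1)^2/\max(1,W)^2\big]$.*

*(ii) Let $0<\varepsilon\le1$, $\kappa>0$ and $n\ge3\kappa+4$. If $\mathbb E[(1+W)|X|^n]\le C_0\varepsilon^n$, then $2N\Delta=\mathbb EX^2+O(\varepsilon^3)$ for all $N\le\varepsilon^{-\kappa}$, with a constant depending only on $C_0$ and $n$.*

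*Proof.* Let $\bar W'$ be $\bar W$ with $W_1$ replaced by $1$. Then $g(\bar W')$ is bounded and independent of $W_1$. Subtracting $\mathbb E[(W_1-1)g(\bar W')]=0$ from (5) gives

$$2N\Delta=\mathbb E\,I,\qquad I=2(W_1-1)^2\int_0^1g'\Big(\bar W'+s\,\frac{W_1-1}N\Big)ds.$$

Given $W_1$, Jensen's inequality and $\mathbb E\bar W'=1$ bound the expected integral below by $g'(\max(1,W_1))$. This proves (i).

For (ii), let $E$ be the event that $|X_i|\le1$ for all $i$. On $E$,

$$|I-X_1^2|\le C|X_1|^3+CX_1^2\,\frac1N\sum_i|X_i|,$$

and the right side has expectation $O(\varepsilon^3)$. Everywhere, $\bar W'\ge1/N$ and $g'(x)\le1/x$ give

$$0\le I\le2N(W_1-1)X_1\le2N(1+W_1)|X_1|.$$

Under the measure $(1+W_1)\,d\mathbb P$, the event $E^c$ has mass $O(N\varepsilon^n)$ by Markov's inequality. By Cauchy-Schwarz,

$$\mathbb E[(I+X_1^2)\mathbf 1_{E^c}]=O(N^{3/2}\varepsilon^{1+n/2})=O(\varepsilon^3).\qquad∎$$

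## Appendix B: Proofs for Perfect Transitions

### B.1 An Exact Formula

Write $\delta=1/K$, $a=1/N$ and $b=1-a$. Draw $z_0,\dots,z_K$ independently with $z_k\sim\pi_{k\delta}$, and put $\ell_k=\ell(z_k)$ and $S=\delta\sum_{k=1}^{K-1}\ell_k$. Then $\log W=S+\delta\ell_0$.

We also have $W=\prod_{k<K}\pi_{(k+1)\delta}(z_k)/\pi_{k\delta}(z_k)$, so tilting by $W$ moves every index up by one:

$$\text{under }W\,d\mathbb P,\quad\log W\text{ has the law of }S+\delta\ell_K.\tag{6}$$

The sum $\log\mathbb Ee^{tS}=\sum_{k=1}^{K-1}[\psi((k+t)\delta)-\psi(k\delta)]$ telescopes for integer $t$, as does the corresponding sum for $W$. In particular,

$$\mathbb Ee^S=e^{-\psi(\delta)},\qquad\mathbb Ee^{-S}=e^{-\psi(1-\delta)},\qquad\mathbb EW^2=e^{\psi(1+\delta)-\psi(\delta)}.\tag{7}$$

Let $e^r$ be the average of the other $N-1$ weights, with $r=0$ if $N=1$. It is independent of $S$. Define

$$\Omega(x,r)=2e^xg'(ae^x+be^r),\qquad\omega(y)=\mathbb E\,\Omega(S+y,r),$$

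$$m(y)=\int_{\ell>y}(p-q_0)=\int_{\ell\le y}(q_0-p).$$

Since $p-q_0$ has the sign of $\ell$, we have $m\ge0$. Tonelli's theorem gives, for $h\ge0$,

$$\int h(y)m(y)\,dy=\int(p-q_0)(z)\int_0^{\ell(z)}h(y)\,dy\,dz.\tag{8}$$

In particular $\int m=J$.

**Lemma B.1.** *For all $N$ and $K$, $\;2NK\,\Delta^{N,K}=\int\omega(\delta y)\,m(y)\,dy$.*

*Proof.* Let $\Gamma(x)=g(ae^x+be^r)$, so that $\Gamma'=\Omega/(2N)$. By (5) and (6),

$$\Delta^{N,K}=\mathbb E\Gamma(S+\delta\ell_K)-\mathbb E\Gamma(S+\delta\ell_0).$$

The variable $\Gamma(S)$ is integrable, since $-|S|-\log N\le\Gamma(S)\le1$. Subtract its mean from both terms. As $z_K\sim p$ and $z_0\sim q_0$ are independent of $(S,r)$,

$$\Delta^{N,K}=\frac\delta{2N}\int(p-q_0)(z)\int_0^{\ell(z)}\omega(\delta y)\,dy\,dz.$$

Now apply (8). ∎

We need two bounds on $\Omega$. From $g'(x)\le1/x$,

$$0<\Omega\le2N,\qquad\text{and}\qquad\Omega\le4e^{x-r}\ \text{ if }N\ge2.\tag{9}$$

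Next write $\Omega=e^{x-\Lambda}\chi(\Lambda)$, where

$$\Lambda=\log(ae^x+be^r),\qquad\chi(\Lambda)=-2\frac d{d\Lambda}\frac\Lambda{e^\Lambda-1}=1-\frac\Lambda3+O(\Lambda^3).$$

The function $\chi$ and all its derivatives are bounded. The derivatives of $\Lambda$ of positive order are bounded uniformly in $N$, and $\Lambda\ge ax+br$. Hence, with constants independent of $N$,

$$\Omega(0,0)=1,\qquad|\partial^\alpha\Omega(x,r)|\le C_\alpha e^{|x|+|r|}.\tag{10}$$

### B.2 Proof of Theorem 4.1

**(a)** By (7), $\mathbb E\cosh S\to1$, so $S\to0$ in probability. Thus $W\to1$ and $e^S\to1$ in probability, and also in $L^1$ because their means tend to one. Since $\mathbb E|e^r-1|\le\mathbb E|W-1|$, (10) shows that

$$\Omega(S+\delta y,r)\to1\quad\text{in probability}\tag{11}$$

for each $y$, along any sequence $N=N_K$. For fixed $N$, (9) gives $\omega(\delta y)\to1$ and $\omega\le2N$. In Lemma B.1, use dominated convergence if $J<\infty$ and Fatou's lemma if $J=\infty$.

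**(b)** Suppose $\psi(1+s)<\infty$, where we may take $s\le1$. By (a), it suffices to treat an arbitrary sequence $N_K\ge2$.

If $e^r<\frac12$, at least a third of the other weights are below $\frac34$. With $\rho=\mathbb P(W<\frac34)\to0$, this gives

$$N\,\mathbb P(e^r<\tfrac12)\le N(2\rho^{1/3})^{N-1}\to0$$

uniformly in $N\ge2$. So this event contributes $o(1)$ to $\omega$, uniformly in its argument. On the complement, (9) bounds $\Omega(S+\delta y,r)$ by the uniformly integrable variable $8e^{S+\delta y}$.

By (11), $\omega(\delta y)\to1$. Moreover $\omega(\delta y)\le C(1+e^{sy})$ for large $K$. By (8),

$$\int e^{sy}m(y)\,dy=\frac{e^{\psi(1+s)}-e^{\psi(s)}}s<\infty,\tag{12}$$

so dominated convergence applies.

Conversely, suppose $\psi(1+s)=\infty$ for all $s>0$. Fix $K$ and let $N\to\infty$. The law of large numbers gives $r\to0$, so $\Omega(x,r)\to e^x$. Fatou's lemma and the identity in (12) give

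$$\liminf_{N\to\infty}2NK\,\Delta^{N,K}\ge\mathbb Ee^S\int e^{\delta y}m(y)\,dy=\infty.$$

**(c)** Put $\theta=\delta J+\delta^2V\le2$. Since $|\psi'(0)|,|\psi'(1)|\le J$, we have $|\psi|\le2\theta$ within distance $2\delta$ of $\{0,1\}$. Each of $\log\mathbb Ee^{\pm2S}$ and $\log\mathbb EW^{\pm2}$ telescopes to at most four such values. By convexity, $\mathbb Ee^{\pm2r}\le\mathbb EW^{\pm2}$.

For $Y\in\{S,r\}$ it follows that $|\mathbb EY|\le C\theta$, by Jensen's inequality, and that

$$\mathbb E[Y^2e^{|Y|}]\le C\,\mathbb E[\cosh2Y-1]\le C\theta.$$

Taylor's theorem, (10) and independence give $|\omega(0)-1|\le C\theta$ and $|\omega(y)-\omega(0)|\le C|y|e^{|y|}$. Therefore

$$|2NK\,\Delta^{N,K}-J|\le C\theta J+C\delta\int|y|e^{\delta|y|}m(y)\,dy.$$

Here $\theta J\le\delta(J^2+V)$. By (8), the integral is at most $\mathbb E_p[\ell^2e^{\delta\ell}]+\mathbb E_{q_0}[\ell^2e^{-\delta\ell}]$. These two terms are the values of $e^\psi(\psi'^2+\psi'')$ at $1+\delta$ and $-\delta$. Each is at most $C((J+\delta V)^2+V)\le C'(J^2+V)$.

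**(d)** For $|t|\le\sqrt K$ and large $K$, boundedness of $\psi''$ gives $\log\mathbb Ee^{tS}\le t\,\mathbb ES+Ct^2\delta$. Here $\mathbb ES=O(\delta)$, as in (c). The same holds for $\log W$, and convexity transfers the bound at $t=\pm\sqrt K$ to $r$. Thus, uniformly in $N$,

$$\mathbb Ee^{\sqrt K|S|}+\mathbb Ee^{\sqrt K|r|}\le C.\tag{13}$$

Put $\bar y=(\psi'(0)+\psi'(1))/2$. Expand the exponentials in (7), in $\mathbb Ee^r=1$, and in $\operatorname{Var}e^r=\operatorname{Var}W/(N-1)$. By (13), up to errors $O(\delta^{3/2})$,

$$\mathbb ES=-\delta\bar y,\qquad\mathbb ES^2=\delta J,\qquad b\,\mathbb Er=-\tfrac12a\delta J,\qquad b\,\mathbb Er^2=a\delta J,$$

where the last two require $N\ge2$. Since $\Lambda=ax+br+\frac12ab(x-r)^2+\cdots$, the second-order Taylor polynomial of $\Omega$ is

$$1+\Big(b-\frac a3\Big)x-\frac{4b}3r+\frac b2\Big(b-\frac{4a}3\Big)(x-r)^2-\frac b3(x-r)(ax+br).$$

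Insert $x=S+\delta y$, take expectations, and bound the remainder by (10) and (13):

$$\omega(\delta y)=1+\delta\Big(b-\frac a3\Big)(y-\bar y)+\frac b2\delta J+O\big(\delta^{3/2}(1+|y|^3)e^{\delta|y|}\big).$$

This also holds for $N=1$, where $b=0$. The function $m$ has exponential tails, and (8) gives

$$\int(y-\bar y)m(y)\,dy=\tfrac12(\operatorname{Var}_p\ell-\operatorname{Var}_{q_0}\ell).$$

Lemma B.1 finishes the proof. ∎

### B.3 Proof of Corollary 4.2

Comparing with any fixed member of $\mathcal Q$ and using (a) or (b), we get

$$\limsup_K2N_KK\,\Delta^{N_K,K}(q^{(K)})\le J^*.$$

All quantities below refer to $q^{(K)}$. Lemma A.1(i) gives $W\to1$ in probability, hence in $L^1$. So $r\to0$ in probability. By (6), both $S+\delta\ell_0$ and $S+\delta\ell_K$ tend to zero in probability. For any initial density, Markov's inequality gives $\mathbb P(\ell_0>M)\le e^{-M}$ and $\mathbb P(\ell_K<-M)\le e^{-M}$. Hence $S\to0$ in probability.

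By (10) and $\Omega>0$, we have $\liminf_K\inf_{|y|\le M}\omega(\delta y)\ge1$ for each $M$. Lemma B.1 and (8) then yield

$$\limsup_KJ_M(q^{(K)})\le J^*,\qquad J_M(q):=\int|p-q|\min\big(|\log(q/p)|,M\big).$$

Splitting a set $E$ according to whether $q\le e^Mp$ shows that $q(E)\le e^Mp(E)+J_M(q)/M$. So the sequence is tight. Applied to open sets, the same bound shows that every weak limit point $q$ is absolutely continuous with respect to $p$.

Let $F(u)=(u-1)\log u$. Let $F_n$ agree with $F$ on $[1/n,n]$ and continue along its tangents outside. Then $F_n$ is convex, nonnegative and Lipschitz with some constant $M_n$, so

$$F_n(u)\le|u-1|\min(|\log u|,M_n).$$

For such $F_n$, the functional $q\mapsto\int pF_n(q/p)$ is weakly lower semicontinuous on measures absolutely continuous with respect to $p$ (Ambrosio et al., 2000, Theorem 2.34). Therefore $\int pF_n(q/p)\le J^*$. Since $F_n\uparrow F$, we conclude that $J(q)\le J^*$. ∎

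## Appendix C: Proof for Leapfrog Transitions

We show that $X=\log W$ is a martingale of size $\varepsilon$ plus an error of size $\varepsilon^2$, compute the variance of the martingale, and apply Lemma A.1. The use of Poisson equations for discretized dynamics follows Mattingly et al. (2010).

**Conventions.** We write $Y=O(\rho)$ if, for each $n$, $\|Y\|_{L^n}\le C_n\rho$ for all sufficiently small $\varepsilon$, uniformly in the step index. By Burkholder's inequality, a sum of $K$ martingale differences of size $O(\rho)$ is $O(\sqrt K\rho)$. For $\varepsilon\le1$, the definition of $\varepsilon$ gives

$$\eta\le\varepsilon,\qquad K^{-1/2}\le\varepsilon^2,\qquad\sqrt K\eta^3\le\varepsilon,\qquad\sqrt K\le K\eta.$$

To cover the backward chain as well, we allow $\beta_k=\varphi(t_k)$ with either $t_k=k/K$ for all $k\ge1$ or $t_k=(k-1)/K$ for all $k\ge1$. We abbreviate $U_{\varphi(t)}$, $L_{\varphi(t)}$ and $\pi_{\varphi(t)}$ by $U$, $L$ and $\pi$.

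Let $\mathcal C$ be the class of functions $a(t,z,v)$ that are polynomials in $v$ with coefficients of the following kind. Each coefficient is smooth in $z$. Each of its $z$-derivatives, and the Lipschitz constant in $t$ of that derivative, grows at most polynomially in $z$, uniformly in $t$. "Even" and "odd" refer to $v$. For standard normal $\xi$, put

$$\Sigma[a]=\sum_{k=1}^Ka(t_k,z_{k-1},v_{k-1}),\qquad\bar a=\mathbb E\,a(t,z,\xi),$$

$$Ra=\mathbb E\,a\big(t,z,\gamma v+\sqrt{1-\gamma^2}\,\xi\big),\qquad D=v\cdot\nabla_z-\nabla U\cdot\nabla_v.$$

The operator $R$ multiplies Hermite polynomials of degree $j$ by $\gamma^j$.

Let $\Phi_\eta$ be the leapfrog map $(z_{k-1},v_{k-1})\mapsto(z_k,\hat v_k)$. It satisfies $\Phi_{-\eta}=\Phi_\eta^{-1}$, and the flip $v\mapsto-v$ conjugates $\Phi_\eta$ to $\Phi_{-\eta}$. For $a\in\mathcal C$, Taylor's theorem gives

$$a\circ\Phi_\eta=a+\eta Da+\eta^2a_2+\cdots$$

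to any order, with coefficients in $\mathcal C$ and polynomially bounded remainders. If $a$ is even or odd, the parities of the coefficients alternate.

**Step 1: Moments.** Put

$$h=\frac{(1+\gamma)\eta^2}{2(1-\gamma)},\qquad x_k=z_k+\frac\eta{1-\gamma}v_k.$$

Substitution in (2) gives

$$x_k=x_{k-1}-h\nabla U_{\beta_k}(y_k)+\sqrt{2h}\,\xi_k,\qquad|y_k-x_{k-1}|\le C\eta|v_{k-1}|.\tag{14}$$

By (4) and the Hessian bound, for small $\eta$,

$$|x_{k-1}-h\nabla U_{\beta_k}(y_k)|^2\le(1-c_1h)|x_{k-1}|^2+Ch(1+\eta^2|v_{k-1}|^2).$$

Raise this to the $n$-th power, using convexity, and add the Gaussian noise. For some $c>0$,

$$\mathbb E|x_k|^{2n}\le(1-ch)\,\mathbb E|x_{k-1}|^{2n}+Ch\big(1+\eta^{2n}\mathbb E|v_{k-1}|^{2n}\big).$$

Also $|v_k|\le\frac{1+\gamma}2|v_{k-1}|+C\eta(1+|x_{k-1}|)+|\xi_k|$. The finite numbers $x^*=\max_k\|x_k\|_{2n}$ and $v^*=\max_k\|v_k\|_{2n}$ thus satisfy $x^*\le C(1+\eta v^*)$ and $v^*\le C(1+\eta x^*)$. Hence $x_k$, $z_k$ and $v_k$ are $O(1)$.

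Summation by parts now shows, for $b\in\mathcal C$, that

$$\sum_k\big[b(t_k,z_k,v_k)-b(t_k,z_{k-1},v_{k-1})\big]=O(1),\tag{15}$$

and likewise with $x$ in place of $z$.

**Step 2: The Poisson equation.** *If $c\in\mathcal C$ does not depend on $v$ and $\mathbb E_\pi c=0$ for all $t$, then $-Lu=c$ has a solution $u(t,z)$ in $\mathcal C$.*

Let $P_s$ be the semigroup of $L$, and let $V_n=1+|z|^{2n}$. By (4), $LV_n\le-c'V_n+C$. The time-one transition densities are bounded below on each ball, because the noise is nondegenerate and the drift is locally bounded. Both bounds are uniform in $t$. Under these drift and minorization conditions, Harris' theorem (Hairer & Mattingly, 2011) gives

$$|P_sc|\le Ce^{-c''s}\,V_n\,\sup(|c|/V_n).$$

So $\int_0^\infty P_sc\,ds$ is a weak solution of polynomial growth, and it is smooth by elliptic regularity. Subtract a constant so that $u(t,0)=0$.

On the ball of radius $1/(1+|z|)$ around $z$, rescaled to unit size, the coefficients of $L$ and their derivatives are uniformly bounded. Interior Schauder estimates therefore give polynomial bounds on all derivatives of $u$, linear in the corresponding bounds for $c$. Solutions with this growth are unique up to constants, because $\mathbb E_\pi|\nabla w|^2=-\mathbb E_\pi[wLw]$.

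Finally, $w=u(t,\cdot)-u(t',\cdot)$ vanishes at the origin and solves

$$-L_{\varphi(t)}w=c(t,\cdot)-c(t',\cdot)+(L_{\varphi(t)}-L_{\varphi(t')})u(t',\cdot).$$

The right side and its derivatives are bounded by $|t-t'|$ times a polynomial. The same estimates applied to $w$ give the Lipschitz bounds in $t$.

**Step 3: Averaging over momenta.** Let $a\in\mathcal C$ with $\bar a=0$. Then $b=(1-R)^{-1}a$, defined on Hermite components of positive degree, lies in $\mathcal C$. This inversion preserves parity. The variables

$$\mu_k=b(t_k,z_k,v_k)-(Rb)(t_k,z_k,\hat v_k)$$

are martingale differences of size $O(1)$. From $a=b-Rb$ and (15),

$$\Sigma[a]=\sum_k\mu_k+\Sigma\big[(Rb)\circ\Phi_\eta-Rb\big]+O(1).\tag{16}$$

Consequently

$$\Sigma[a]=O(K\eta)\qquad\text{if }\bar a=0.\tag{17}$$

This applies to every odd $a$. If $a$ is even, then $(Rb)\circ\Phi_\eta-Rb=\eta DRb+O(\eta^2)$ with $DRb$ odd. Inserting (17) into (16) gives

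$$\Sigma[a]=O(\sqrt K+K\eta^2)\qquad\text{if }\bar a=0\text{ and }a\text{ is even}.\tag{18}$$

**Step 4: Averaging over positions.** Let $c$ and $u$ be as in Step 2. By (14), the conditional mean of $u(t_k,x_k)-u(t_k,x_{k-1})$ given the past is

$$(hLu+\eta^3a_3)(t_k,z_{k-1},v_{k-1})+O(\eta^4)$$

with $a_3\in\mathcal C$. The function $a_3$ is odd, because this mean is unchanged by $(\eta,v)\mapsto(-\eta,-v)$. The centered increment equals $\sqrt{2h}\,\nabla u(t_k,z_{k-1})\cdot\xi_k$ plus a martingale difference of size $O(\eta^2)$.

Sum over $k$ and use (15) and (17). The errors total $O(1+\sqrt K\eta^2+K\eta^4)$. Dividing by $Kh$ gives

$$\frac1K\Sigma[c]=\alpha\sum_k\nabla u(t_k,z_{k-1})\cdot\xi_k+O(\varepsilon^2),\qquad\alpha=\frac1K\sqrt{\frac2h}.\tag{19}$$

Since $\sqrt K\alpha\le C\varepsilon$, the right side is $O(\varepsilon)$.

Split a general $a\in\mathcal C$ as $(a-\bar a)+(\bar a-\mathbb E_\pi\bar a)+\mathbb E_\pi\bar a$. The last term is a Lipschitz function of $t$ alone. By (17) and (19),

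$$\frac1K\Sigma[a]=\int_0^1\mathbb E_\pi\bar a\,dt+O(\varepsilon).\tag{20}$$

**Step 5: The energy error.** Let $H=U+\frac12|v|^2$. Expand $U$ around $y=z+\frac\eta2v$. The old and new positions are $y-\frac\eta2v$ and $y+\frac\eta2v-\frac{\eta^2}2\nabla U(y)$. The first-order term of this expansion cancels the change in kinetic energy, leaving

$$H\circ\Phi_\eta-H=\eta^3\Big(\tfrac1{24}\nabla^3U[v,v,v]-\tfrac14\nabla^2U[v,\nabla U]\Big)+O(\eta^4).$$

The bracket equals $\tau+DG$, where

$$\tau=\tfrac1{24}\big(\nabla^3U[v,v,v]-3\,v\cdot\nabla\operatorname{tr}\nabla^2U\big),\qquad G=\tfrac18\big(\operatorname{tr}\nabla^2U-|\nabla U|^2\big).$$

The function $\tau$ is a combination of Hermite polynomials of degree exactly three. Hence

$$R\tau=\gamma^3\tau,\qquad\overline{D\tau}=0,\qquad\overline{\tau^2}=\frac{3!}{24^2}|\nabla^3U|^2=\frac{|\nabla^3U|^2}{96}.\tag{21}$$

Put $\tilde H=H-\eta^2G$ and $e_\eta=\tilde H\circ\Phi_\eta-\tilde H$. Then

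$$e_\eta=\eta^3\tau+\eta^4\tau_4+\eta^5\tau_5+O(\eta^6)$$

with $\tau_4,\tau_5\in\mathcal C$ and $\tau_5$ odd. Since $\Phi_{-\eta}=\Phi_\eta^{-1}$, we have $e_{-\eta}\circ\Phi_\eta=-e_\eta$. Comparing coefficients of $\eta^4$ gives $\tau_4=\frac12D\tau$.

The function $D\tau$ is even with Gaussian mean zero. By (18) and (17),

$$\eta^4\Sigma[D\tau]=O(\varepsilon^2),\qquad\eta^5\Sigma[a]=O(\varepsilon^2)\quad\text{for odd }a\in\mathcal C.\tag{22}$$

As $G$ does not depend on $v$, its increments contribute $O(\eta^2)$ by (15). So $\Sigma[H\circ\Phi_\eta-H]=\eta^3\Sigma[\tau]+O(\varepsilon^2)$.

Now apply (16) to $a=\tau$, for which $b=\tau/(1-\gamma^3)$. Here

$$(Rb)\circ\Phi_\eta-Rb=\frac{\gamma^3\eta}{1-\gamma^3}D\tau+\eta^2a_2+O(\eta^3)$$

with $a_2$ odd. Using (22) again, we get $\eta^3\Sigma[\tau]=\eta^3\sum_k\mu_k+O(\varepsilon^2)$.

Finally, $\mu_k$ differs from $\mu(t_k,z_{k-1},v_{k-1},\xi_k)$ by a martingale difference of size $O(\eta)$, where

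$$\mu(t,z,v,\xi)=\frac{\tau\big(t,z,\gamma v+\sqrt{1-\gamma^2}\,\xi\big)-\gamma^3\tau(t,z,v)}{1-\gamma^3}.$$

Since $\sqrt K\eta^4\le\varepsilon^2$, we conclude that

$$\Sigma[H\circ\Phi_\eta-H]=\eta^3\sum_k\mu(t_k,z_{k-1},v_{k-1},\xi_k)+O(\varepsilon^2).\tag{23}$$

**Step 6: The log weight.** With $\beta_0=0$, summation by parts in (3) gives

$$X=\sum_k(\beta_k-\beta_{k-1})\ell(z_{k-1})+(1-\beta_K)\ell(z_K)-\Sigma[H\circ\Phi_\eta-H].$$

Take $c=\varphi'(t)\big(\ell-\psi'(\varphi(t))\big)$, so that $u=\varphi'(t)u_{\varphi(t)}$. Because $\int_0^1\varphi'\,\psi'(\varphi)\,dt=\psi(1)-\psi(0)=0$, the first two terms equal $\Sigma[c]/K+O(1/K)$. By (19) and (23),

$$X=M+O(\varepsilon^2),\qquad M=\sum_k\big(\alpha\nabla u\cdot\xi-\eta^3\mu\big)(t_k,z_{k-1},v_{k-1},\xi_k).$$

The summands are martingale differences. Hence $M=O(\varepsilon)$, $X=O(\varepsilon)$, and

$$\mathbb EM^2=\alpha^2\,\mathbb E\Sigma\big[|\nabla u|^2\big]-2\alpha\eta^3\,\mathbb E\Sigma\big[\mathbb E_\xi(\mu\,\nabla u\cdot\xi)\big]+\eta^6\,\mathbb E\Sigma\big[\mathbb E_\xi\mu^2\big].$$

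All three functions lie in $\mathcal C$, so (20) applies. For independent standard normal $v$ and $\xi$, the function $\mu$ is a combination of Hermite polynomials of degree three in $(v,\xi)$. It is thus orthogonal to $\xi$, and the cross term has average zero. By (21),

$$\mathbb E_{v,\xi}\,\mu^2=\frac{1-\gamma^6}{(1-\gamma^3)^2}\,\overline{\tau^2}=\frac{1+\gamma^3}{1-\gamma^3}\,\frac{|\nabla^3U|^2}{96}.$$

Each of $K\alpha^2$, $K\alpha\eta^3$ and $K\eta^6$ is $O(\varepsilon^2)$. Therefore

$$\mathbb EX^2=\frac{2\mathcal A}{Kh}+\frac{1+\gamma^3}{96(1-\gamma^3)}\,\mathcal B\,K\eta^6+O(\varepsilon^3).\tag{24}$$

**Step 7: From one particle to $N$.** Under $W\,d\mathbb P$, the path has the law of the backward chain. Read it in reverse and flip the momenta. It is then the chain (2) from $p$ to $q_0$, with schedule $t\mapsto1-\varphi(1-t)$ and times $t_k=(k-1)/K$, and its log weight is $-X$.

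Our assumptions are symmetric in $p$ and $q_0$, so Step 6 gives $X=O(\varepsilon)$ under this measure too. Hence $\mathbb E[(1+W)|X|^n]\le C_n\varepsilon^n$ for a fixed $n\ge3\kappa+4$ and all small $\varepsilon$. Lemma A.1(ii) gives

$$2N\Delta^{N,K}=\mathbb EX^2+O(\varepsilon^3)\qquad\text{for }N\le\varepsilon^{-\kappa}.$$

Inserting (24) and the value of $h$ proves Theorem 4.3. ∎
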